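# Which Turn Orders Lead Policy-Gradient Best Response to Nash in Markov Potential Games?

Claude

*Autonomous unpublished manuscript*

## Abstract

When the agents of a Markov potential game take turns making softmax policy gradient steps, every step raises the potential. One might expect any fair turn order to lead to Nash policies. We show that this is false, and we locate the exact boundary for two families of orders. If each round is chosen from a finite menu, the Nash gap vanishes in all games if and only if all rounds divide their steps among the agents in the same proportions. If the turn goes to any agent whose gain is within a factor $1-\delta$ of the largest, the Nash gap vanishes in all games if and only if $\delta=0$. The failures occur in common-reward games with two agents and two actions, from every nearly uniform initialization and for every sufficiently small learning rate. In them, the Nash gap stays above a constant at every iteration. The convergence proofs use resolution of singularities to show that the logits travel along an almost straight path.

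## 1 INTRODUCTION

Markov potential games (MPGs) (Leonardos et al., 2021) are Markov games in which a single function tracks the effect of every unilateral policy change. They include all common-reward games. Chen, Zeng, Doan and Zhang (TMLR; henceforth Chen et al.) train the agents of an MPG by *unilateral approximate best response* (BR): one agent takes $K$ policy gradient (PG) steps while the others stay fixed. The agent is selected by round robin or by maximum gain, and their Theorem 2 asserts convergence to Nash under both criteria.

Their argument uses only that the potential increases and that every agent's gradient vanishes. It would apply equally to any schedule that visits each agent regularly, and to approximate maximum gain. This paper asks *whether the turn order is really immaterial*.

It is not. Table 1 shows two-agent examples, where the word $122$ is a round with one step by agent 1 and two by agent 2. Repeating $12$ works in every MPG, and so does repeating $122$. Switching between the two can keep the agents away from equilibrium forever.

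| Allowed schedules | Nash gap always tends to zero? |
|---|---|
| Any sequence of the rounds $12$ and $21$ | Yes |
| Any sequence of the rounds $122$ and $221122$ | Yes |
| Any sequence of the rounds $12$ and $122$ | No |
| Select an agent with the largest gain | Yes |
| Select any agent with at least 99% of the largest gain | No |

*Table 1: Consequences of Theorems 1–3.*

The cause is the slow decay of softmax probabilities. An agent that has taken $t$ steps still plays a discarded action with probability of order $1/t$. Such remnants can be all that a nearly indifferent decision responds to. Since $\sum 1/t$ diverges, changing the agents' shares of the turns can move that decision by a constant, however late in training the change occurs.

The contributions are as follows.

1) Section 4 relaxes round robin to *menus of rounds*, and maximum gain to *maximum gain with slack*.

2) Section 5.1 proves that the last-iterate Nash gap vanishes for menus with fixed proportions and for exact maximum gain. Stationary policies need not be isolated, and the iterates are not assumed to converge.

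3) Section 5.2 proves that every other menu, and every positive slack, can fail to reach an $\epsilon$-Nash policy even once. Thus the conditions of Section 5.1 are necessary and sufficient.

## 2 RELATED WORK

**Softmax policy gradient.** Agarwal et al. (2021) proved asymptotic optimality for one agent, and Mei et al. (2020) obtained rates. For simultaneous updates in MPGs, Zhang et al. (2022) assume that stationary policies are isolated, while Chen, Zhang & Doan (2022) assume that the iterates converge. Zhang et al. also point out that non-Nash policies on the boundary can have zero softmax gradient. For this reason, the step from vanishing gradients to Nash in the proof of Theorem 2 of Chen et al. is not valid. Our counterexamples have an increasing potential, vanishing gradients and regular turns, so no argument from those facts alone can succeed. Theorem 1 recovers their conclusion, in terms of the Nash gap, by another route.

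**Block coordinate methods.** For bounded iterates and Kurdyka–Łojasiewicz objectives, block gradient methods converge whenever each block is visited at bounded intervals (Xu & Yin, 2017). Softmax logits are unbounded, and our results show that this robustness is then lost. The cycling examples of Powell (1973) use exact coordinate optimization, whereas ours persist for arbitrarily small steps.

**Slow convergence and nonconvergence.** Anagnostides et al. (2026a) prove exponential lower bounds for follow-the-regularized-leader (FTRL) in potential games. Closest to our negative results, Anagnostides et al. (2026b) construct a smooth, non-analytic objective on which Euclidean FTRL has a permanent stationarity gap. They also show that this algorithm converges in finite potential games. We share their device of auxiliary coordinates that are unattractive on average, although one is attractive at each moment. Our example is a finite game with a polynomial potential, and its oscillation comes from the turn order.

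**Gradient trajectories at infinity.** Directional convergence has been studied for linear classifiers (Soudry et al., 2018), homogeneous networks (Ji & Telgarsky, 2020), and definable potentials (Do et al., 2026). Comparing progress in the objective with distance traveled goes back at least to Kurdyka et al. (2000), and it underlies the margin arguments of Lyu & Li (2020). We use that comparison for discrete unilateral steps, in a norm that is non-Euclidean for maximum gain.

## 3 PRELIMINARIES

Consider a Markov game with $N$ agents, finite state and action sets, discount factor $\gamma\in[0,1)$, and initial distribution $\mu$. For a product policy $\pi$, let $V^i_\pi(\mu)$ be agent $i$'s value and $d^\pi_\mu$ the unnormalized discounted state visitation measure. Let $A^i_\pi(s,a)$ be agent $i$'s advantage for its own action $a$, averaged over the other agents' actions.

**Definition 1** (Markov potential game). The game is an MPG if some stage function $\phi$ has an expected discounted sum $\Phi_\pi(s)$ satisfying
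$$V^i_{\bar\pi^i,\pi^{-i}}(s)-V^i_{\pi}(s)=\Phi_{\bar\pi^i,\pi^{-i}}(s)-\Phi_\pi(s)\qquad\text{for all } i,s,\pi,\bar\pi^i.$$

**Definition 2** (Nash gap). $\texttt{Nash-gap}(\pi)=\max_i\max_{\bar\pi^i}\big(V^i_{\bar\pi^i,\pi^{-i}}(\mu)-V^i_\pi(\mu)\big)$.

All games in this paper satisfy the following standard condition, also imposed by Chen et al.

**Assumption 1.** Every state has positive measure $d^\pi_\mu(s)$ under every policy $\pi$.

Policies are tabular softmax, $\pi^i_\theta(a|s)\propto\exp\theta^i_{s,a}$, and we write $\Phi(\theta)=\Phi_{\pi_\theta}(\mu)$. The policy gradient theorem and the performance difference lemma (Agarwal et al., 2021) give
$$\frac{\partial\Phi}{\partial\theta^i_{s,a}}=d^{\pi}_\mu(s)\,\pi^i(a|s)\,A^i_{\pi}(s,a),\qquad \texttt{Nash-gap}(\pi)\le\frac{\max_{i,s,a}A^i_\pi(s,a)}{1-\gamma}.\tag{1}$$

Gradient steps preserve each sum $\sum_a\theta^i_{s,a}$, so we may work in the space $E$ where these sums are zero. Let $\beta>0$ be such that $\Phi$ is $\beta$-smooth in each agent's own logits. For rewards in $[0,1]$ one can take $\beta=8/(1-\gamma)^3$ (Mei et al., 2020). The Euclidean norm is $|\cdot|$.

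## 4 TURN ORDERS IN MPGs

At iteration $t$, one agent $i_t$ takes a step:
$$\theta^{i_t}_{t+1}=\theta^{i_t}_t+\eta\nabla_{\theta^{i_t}}\Phi(\theta_t),\qquad \theta^{j}_{t+1}=\theta^j_t\quad(j\ne i_t).\tag{2}$$

**Menus of rounds.** A *round* is a finite word of agents in which every agent appears. Its *count vector* records how often each agent appears. A *menu* is a finite set of rounds, and a schedule from the menu is any infinite concatenation of them, possibly chosen adaptively.

**Definition 3** (Balanced menu). A menu is *balanced* if all its count vectors are scalar multiples of one vector $(k_1,\dots,k_N)$.

Round robin is a menu with one round. Reordering the agents in every round keeps it balanced. Letting each agent take either $K$ or $K+1$ steps does not.

**Maximum gain with slack.** Fix $K\ge1$. An agent's *gain* is the increase in $\Phi$ that $K$ consecutive steps by that agent would produce. Under *$\delta$-maximum gain*, with $\delta\in[0,1)$, the next $K$ steps go to any agent whose gain is at least $1-\delta$ times the largest. The criterion of Chen et al. is $\delta=0$. Here each block of $K$ steps counts as a round.

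## 5 CONVERGENCE ANALYSIS

### 5.1 Convergence under balanced menus and maximum gain

Each rule has a norm in which it behaves like steepest ascent:
$$\|w\|=\Big(\sum_i|w^i|^2/k_i\Big)^{1/2}\ \text{ for a balanced menu},\qquad \|w\|=\sum_i|w^i|\ \text{ for maximum gain}.\tag{3}$$

Let $\theta_{(n)}$ be the parameter after $n$ rounds, and let $\Phi_\infty$ be the limit of the increasing potential. Put
$$S_n=\sum_{l<n}\|\theta_{(l+1)}-\theta_{(l)}\|,\qquad L_n=\Phi_\infty-\Phi(\theta_{(n)}).$$
The logits may travel infinitely far, but their total detour is finite.

**Lemma 1** (Proof in Appendix A.3). *Let $0<\eta\le1/\beta$, and use a balanced menu or exact maximum gain. Then $S_n=\|\theta_{(n)}\|+O(1)$. If $S_n\to\infty$, then also $S_n=\lambda\log(1/L_n)+O(1)$ for some $\lambda>0$.*

Along such a path the advantages change very slowly, too slowly for a profitable action to remain suppressed.

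**Theorem 1** (Proof in Appendix A.4). *Consider any MPG, any initialization, and $0<\eta\le1/\beta$. Under every schedule from a balanced menu, and under exact maximum gain with any $K$ and any tie-breaking,*
$$\texttt{Nash-gap}(\pi_{\theta_t})\to0 .$$

### 5.2 Failure under any imbalance or slack

**Theorem 2** (Proof in Appendix A.5). *For every menu that is not balanced, there are a common-reward Markov game and constants $\epsilon,\eta_0,\iota_0>0$ with the following property. For every $0<\eta\le\eta_0$ and every $|\theta_0|\le\iota_0$, some schedule from the menu gives*
$$\texttt{Nash-gap}(\pi_{\theta_t})\ge\epsilon\qquad\text{for all } t\ge0 .$$
*Only two agents affect the game, and each has two actions.*

The game has two hub states. At each hub, agent 1 chooses between two regions. One is made costly by its own residual mistakes, and the other by those of agent 2. Agent 1's two hub probabilities behave like inverted pendulums on a common cart, and the division of turns moves the cart. The schedule steers them around a closed loop. At each point of the loop, agent 2 has a profitable action at one of the hubs. Each of these actions is unprofitable on average, so its probability tends to zero.

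The loop can be made so small that the agents' gains are always almost tied.

**Theorem 3** (Proof in Appendix A.6). *For every $N\ge2$, $K\ge1$ and $\delta\in(0,1)$, the conclusion of Theorem 2 holds with a $\delta$-maximum-gain schedule in place of a schedule from the menu.*

Call a class of schedules *safe* if the Nash gap tends to zero for every MPG, initialization, learning rate $\eta\le1/\beta$, and schedule in the class. Theorems 1–3 give the classification.

**Corollary 1.** *Let $N\ge2$. A menu is safe if and only if it is balanced. For every $K$, $\delta$-maximum gain is safe if and only if $\delta=0$.*

## 6 CONCLUSION

Round robin and maximum gain both drive the Nash gap to zero in every MPG, but regular turns and monotone improvement do not explain why. Each rule keeps the logits on an almost straight path in one fixed norm. Arbitrarily small freedom in the turn shares, or in the comparison of gains, destroys the guarantee.

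The results concern exact tabular gradients. Theorem 1 gives no rate and does not assert convergence to a single Nash policy. The counterexamples use an adversarial schedule, and both the game and $\epsilon$ depend on the imbalance or slack. Independent random selection of agents is not covered by either result.

## References

A. Agarwal, S. Kakade, J. Lee, and G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR*, 2021.

I. Anagnostides, I. Panageas, N. Patris, and T. Sandholm. (Doubly) exponential lower bounds for follow the regularized leader in potential games. arXiv:2601.23248, 2026a.

I. Anagnostides, I. Panageas, N. Patris, and T. Sandholm. Follow the regularized leader does not converge in constrained optimization. arXiv:2610.35004, 2026b.

E. Bierstone and P. Milman. Semianalytic and subanalytic sets. *Publications Mathématiques de l'IHÉS*, 67, 1988.

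D. Chen, X. Zeng, T. Doan, and Q. Zhang. Analyzing best-response dynamics for cooperation in Markov potential games. *TMLR*. OpenReview klFSzxt4MC.

D. Chen, Q. Zhang, and T. Doan. Convergence and price of anarchy guarantees of the softmax policy gradient in Markov potential games. arXiv:2206.07642, 2022.

T. Do, A. Jentzen, and B. Kuckuck. On the gradient conjecture at infinity: Finite spherical length for gradient trajectories of definable potentials. arXiv:2610.29211, 2026.

H. Hironaka. Resolution of singularities of an algebraic variety over a field of characteristic zero. *Annals of Mathematics*, 79, 1964.

Z. Ji and M. Telgarsky. Directional convergence and alignment in deep learning. *NeurIPS*, 2020.

K. Kurdyka, T. Mostowski, and A. Parusiński. Proof of the gradient conjecture of R. Thom. *Annals of Mathematics*, 152, 2000.

S. Leonardos, W. Overman, I. Panageas, and G. Piliouras. Global convergence of multi-agent policy gradient in Markov potential games. arXiv:2106.01969, 2021.

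K. Lyu and J. Li. Gradient descent maximizes the margin of homogeneous neural networks. *ICLR*, 2020.

J. Mei, C. Xiao, C. Szepesvári, and D. Schuurmans. On the global convergence rates of softmax policy gradient methods. *ICML*, 2020.

J. Mei, Y. Gao, B. Dai, C. Szepesvári, and D. Schuurmans. Leveraging non-uniformity in first-order non-convex optimization. *ICML*, 2021.

M. Powell. On search directions for minimization algorithms. *Mathematical Programming*, 4, 1973.

D. Soudry, E. Hoffer, M. Nacson, S. Gunasekar, and N. Srebro. The implicit bias of gradient descent on separable data. *JMLR*, 2018.

W. Wonham. On pole assignment in multi-input controllable linear systems. *IEEE Transactions on Automatic Control*, 12, 1967.

Y. Xu and W. Yin. A globally convergent algorithm for nonconvex optimization based on block coordinate update. *Journal of Scientific Computing*, 72, 2017.

R. Zhang, J. Mei, B. Dai, D. Schuurmans, and N. Li. On the global convergence rates of decentralized softmax gradient play in Markov potential games. *NeurIPS*, 2022.

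## A Proofs

In A.1–A.4, fix a trajectory as in Theorem 1. Positive constants $c,C$ may depend on the game, the rule, $\eta$ and the trajectory. Abbreviate $\theta_{(n)}$ to $\theta_n$, and put
$$g_n=\nabla\Phi(\theta_n),\qquad \Delta_n=\theta_{n+1}-\theta_n,\qquad \Gamma_n=\Phi(\theta_{n+1})-\Phi(\theta_n).$$

### A.1 Estimates for one round

The seminorm $[w]_\theta=|D\pi_\theta\,w|$ measures how much the direction $w$ changes the policy. The potential is a rational function of the policy with no pole on the policy polytope $\Pi$. Hence $\Phi(\theta)$ has bounded derivatives of each order.

By (1), $\nabla\Phi$ is a smooth function of the policy alone, so $|\nabla^2\Phi(\theta)w|\le C[w]_\theta$. Symmetry of the Hessian then gives
$$|w\cdot(\nabla\Phi(\theta')-\nabla\Phi(\theta))|\le C\big([w]_\theta+|w||\theta'-\theta|\big)|\theta'-\theta|.\tag{4}$$

If $\theta'$ differs from $\theta$ only in agent $i$'s logits, the performance difference lemma reads
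$$\Phi(\theta')-\Phi(\theta)=\sum_{s,a}\frac{d^{\pi_{\theta'}}_\mu(s)\,\pi^i_{\theta'}(a|s)}{d^{\pi_\theta}_\mu(s)\,\pi^i_\theta(a|s)}\;\frac{\partial\Phi(\theta)}{\partial\theta^i_{s,a}}.$$
By Assumption 1 and compactness of $\Pi$, these ratios have uniformly bounded second derivatives in $\theta'$ at $\theta'=\theta$. Thus agent $i$'s own Hessian is $O(|g^i|)$, where $g^i=\nabla_{\theta^i}\Phi(\theta)$. This is the non-uniform smoothness of Mei et al. (2021). Consequently,
$$\text{a step by agent } i \text{ gains } \eta|g^i|^2+O(|g^i|^3)\text{ and changes } g^i \text{ by } O(|g^i|^2).\tag{5}$$
Since $\eta\le1/\beta$, the step also gains at least $\eta|g^i|^2/2$.

**Lemma 2.** *We have $\Gamma_n\ge c|g_n|^2$ and $c|g_n|\le\|\Delta_n\|\le C|g_n|$. For every $w\in E$,*
$$(g_n\cdot w)\|\Delta_n\|\le\big(\|w\|+C[w]_{\theta_n}+C|g_n|\|w\|\big)\Gamma_n.\tag{6}$$

*Proof.* Drop the index $n$. Rounds have bounded length and the gradient is Lipschitz, so all gradients and displacements within the round are $O(|g|)$.

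*Balanced menu.* Let the count vector be $m(k_1,\dots,k_N)$, and let the steps be $p_1,p_2,\dots$. Then $\Gamma\ge\sum_t|p_t|^2/(2\eta)$. Comparing $g^i$ with the gradient at agent $i$'s first step gives $|g^i|\le C\sum_t|p_t|$. Therefore $\Gamma\ge c|g|^2$.

Cauchy–Schwarz for each agent, followed by (5), gives
$$\frac{\|\Delta\|^2}{\eta m}\le\frac1\eta\sum_t|p_t|^2\le\Gamma+C|g|^3 .$$
Apply (4) at each step to the moving agent's block of $w$. This yields
$$\sum_i \frac{w^i\cdot\Delta^i}{k_i}=\eta m\,(g\cdot w)+O\big(([w]_\theta+|w||g|)|g|\big).$$
The left side is at most $\|w\|\|\Delta\|$. Multiplying by $\|\Delta\|/(\eta m)$ proves (6).

*Maximum gain.* Let $\bar g=\max_i|g^i|$. The agent attaining $\bar g$ was a candidate, so $\Gamma\ge\eta\bar g^2/2$. By (5),
$$\Gamma\ge K\eta\bar g^2-C\bar g^3,\qquad \|\Delta\|\le K\eta\bar g+C\bar g^2 .$$
Now (6) follows from $g\cdot w\le\bar g\|w\|$.

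For both rules, Taylor's theorem gives $\Gamma\le C|g|\|\Delta\|$. Hence $\|\Delta\|\ge c|g|$. ∎

In particular, $g_n\to0$ and $\Delta_n\to0$. If some $L_n=0$, then $g_n=0$, and by (1) the trajectory stops at a Nash policy. We may therefore assume $L_n>0$ for all $n$.

### A.2 The potential at large logits

Put $L=\Phi_\infty-\Phi$, and let $f=-\log L$ wherever $L>0$.

**Lemma 3.** *There are finitely many pairs $(w_j,b_j)\in E\times\mathbb Z_{\ge0}$ and a constant $C$ with the following property. Every $\theta\in E$ with $L(\theta)>0$ admits weights $\ell_j\ge0$ such that*
$$\Big|(\theta,f(\theta))-\sum_j\ell_j(w_j,b_j)\Big|\le C\tag{7}$$
*and, for all $j$,*
$$|\nabla f(\theta)\cdot w_j-b_j|\le Ce^{-\ell_j}(1+|\nabla f(\theta)|),\qquad [w_j]_\theta\le Ce^{-\ell_j}.\tag{8}$$

*Proof.* We use this form of resolution of singularities (Hironaka, 1964; Bierstone & Milman, 1988, Section 4).

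> Let $H\not\equiv0$ be analytic on a connected real analytic manifold $\mathcal U$. There are a real analytic manifold $\tilde{\mathcal U}$ and a proper surjective analytic map $\sigma:\tilde{\mathcal U}\to\mathcal U$ such that, in suitable coordinates centered at any given point, $H\circ\sigma$ is a monomial times a nonvanishing analytic function.

Let $\mathcal U$ be a connected open neighborhood of $\Pi$ in its affine hull on which the potential is analytic. Take $H=L\prod_{i,s,a}\pi^i(a|s)$. By unique factorization of analytic germs, each factor of $H\circ\sigma$ is also locally a monomial times a nonvanishing function. Cover the compact set $\sigma^{-1}(\Pi)$ by finitely many coordinate cubes $\{|u_j|<1\}$, with these factorizations valid near the closed cubes.

Given $\theta$, choose a cube and a point $u$ in it with $\sigma(u)=\pi_\theta$. Every coordinate $u_j$ that occurs in one of the monomials is nonzero. For these coordinates set $\ell_j=-\log|u_j|$. The logits are the centered logarithms of the probabilities, so near $u$ we have
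$$\theta=\sum_j\ell_jw_j+\hat\theta(u),\qquad f=\sum_j\ell_jb_j+\hat f(u).$$
Here $(w_j,b_j)$ depends only on the exponents in that cube, and $\hat\theta,\hat f$ are bounded with bounded derivatives. This proves (7).

The operator $-u_j\partial/\partial u_j$ sends $\theta$ to $w_j+O(|u_j|)$. It sends $f$ to $b_j+O(|u_j|)$, and it sends the policy $\sigma(u)$ to $O(|u_j|)$. The chain rule gives (8).

Finally, collect the pairs from all cubes. Pairs from the other cubes receive weight zero, for which (8) is trivial. ∎

### A.3 Proof of Lemma 1

Write $f_n=f(\theta_n)$ and $h_n=f_{n+1}-f_n$. Then $f_n\uparrow\infty$, $h_n\ge\Gamma_n/L_n$, and $\nabla f(\theta_n)=g_n/L_n$.

By (7), the largest weight among indices with $b_j>0$ tends to infinity. By (8), it follows that $|\nabla f(\theta_n)|\ge c$ for large $n$. Together with Lemma 2 and $\Gamma_n\le L_n$, this gives, for large $n$,
$$cL_n\le\|\Delta_n\|\le Ce^{-f_n/2},\qquad (1+|\nabla f(\theta_n)|)\|\Delta_n\|\le Ch_n.\tag{9}$$
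Hence $\lambda:=\limsup S_n/f_n$ is finite.

For a set $J$ of indices, define
$$\lambda_J=\min\big\{\|w\|:(w,1)\in\operatorname{span}\{(w_j,b_j):j\in J\}\big\},$$
with $\lambda_J=\infty$ if there is no such $w$. There are finitely many sets $J$. Choose $\nu>0$ so that every $\lambda_J\neq\lambda$ differs from $\lambda$ by at least $2\nu$.

For a threshold $T\ge1$, let $J$ be the set of indices whose weight at $\theta_n$ is at least $T$. Dropping the other terms from (7) shows that
$$\lambda_J\le\frac{\|\theta_n\|+CT}{f_n-CT}\qquad\text{whenever } f_n>CT.\tag{10}$$
Let $w$ be a fixed minimizer for $\lambda_J$. By (8), $[w]_{\theta_n}\le Ce^{-T}$ and $\nabla f\cdot w\ge1-Ce^{-T}(1+|\nabla f|)$ at $\theta_n$. Divide (6) by $L_n$ and use (9) to obtain
$$\|\Delta_n\|\le\big(\lambda_J+Ce^{-T}+Ce^{-f_n/2}\big)h_n.\tag{11}$$
The constants in (10) and (11) do not depend on $n$ or $T$.

*Upper bound on the length.* Take $T=\kappa f_n$ with $\kappa\in(0,1/2)$ small. Since $\|\theta_n\|\le S_n+C$, inequality (10) gives $\lambda_J<\lambda+2\nu$ for large $n$. Hence $\lambda_J\le\lambda$. By (9) and (11),
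$$\|\Delta_n\|-\lambda h_n\le Ce^{-\kappa f_n}\min\{1,h_n\}\le C\big(e^{-\kappa f_n}-e^{-\kappa f_{n+1}}\big).$$
Summing gives $S_n\le\lambda f_n+C$.

*Lower bound on the distance.* Now fix $T$ so large that the two error terms in (11) total at most $\nu$ for all large $n$. Suppose that some sufficiently large $n$ satisfies
$$\lambda f_n-\|\theta_n\|>C(1+\lambda)T,\tag{12}$$
with $C$ from (10). Then $\lambda_J<\lambda$, so $\lambda_J\le\lambda-2\nu$, and (11) gives $\|\Delta_n\|\le(\lambda-\nu)h_n$. Thus (12) also holds at $n+1$. By induction, $\|\Delta_l\|\le(\lambda-\nu)h_l$ for all $l\ge n$. This contradicts the definition of $\lambda$.

Therefore $\lambda f_n\le\|\theta_n\|+C$. Since also $\|\theta_n\|\le S_n+C$, the three quantities $S_n$, $\lambda f_n$ and $\|\theta_n\|$ differ by $O(1)$. If $S_n\to\infty$, then $\lambda>0$. ∎

### A.4 Proof of Theorem 1

Movement within a round tends to zero, so it suffices to consider the policies $\pi_n=\pi_{\theta_n}$. If $S_n$ is bounded, the logits converge and the claim follows from (1) and $g_n\to0$. Assume $S_n\to\infty$.

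**Step 1: The policy changes slowly.** For a menu, call the whole parameter vector a *component*. For maximum gain, call each agent's block a component. In both cases (3) is a sum of inner-product norms over the components $G$.

Let $S^G_n$ be the length traveled by component $G$. Each satisfies $S_n^G\ge\|\theta_n^G\|-C$, so Lemma 1 forces $S_n^G\le\|\theta^G_n\|+C$ for each $G$.

Suppose $S^G_n\to\infty$, and put $v_m=\theta^G_m/\|\theta^G_m\|$. Then
$$\sum_{n<m}\big(\|\Delta^G_n\|-\langle v_m,\Delta^G_n\rangle\big)\le C .$$
The terms are nonnegative. The series therefore converges when $v_m$ is replaced by a limit point $v^G$ of these unit vectors. Cauchy–Schwarz gives
$$\sum_{l=n'}^{n-1}\big\|\Delta_l^G-\|\Delta_l^G\|v^G\big\|\le\varepsilon_{n'}\sqrt{S^G_n-S^G_{n'}},\qquad\text{where }\varepsilon_{n'}\to0 .\tag{13}$$
In particular,
$$\theta^G_n=S^G_nv^G+O\big(1+\sqrt{S^G_n}\big).\tag{14}$$

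Within the actions of one agent at one state, $(D\pi\,v)_a=\sum_b\pi(a)\pi(b)(v_a-v_b)$. By (14), $\pi_n(a)\pi_n(b)\to0$ whenever $v^G_a\ne v^G_b$. Hence $[v^G]_{\theta_n}\to0$.

We have $|\pi_{n+1}-\pi_n|\le[\Delta_n]_{\theta_n}+C\|\Delta_n\|^2$, and components of finite length contribute a summable amount. With (13), this proves:

(∗) Over any stretch of bounded total length, the change in the policy tends to zero as the start of the stretch tends to infinity.

**Step 2: A profitable action must be rare.** Suppose the theorem fails. By (1), there are $i,s,a$ and $\epsilon>0$ such that $A^i_{\pi_n}(s,a)\ge2\epsilon$ for infinitely many $n$. Consider only these $n$, and write $\pi_n(\cdot)$ for $\pi^i_n(\cdot|s)$.

Follow the trajectory forward from $n$ for a length between $\rho$ and $2\rho$, where $\rho$ is a small constant. Along this stretch the advantage stays above $\epsilon$, and the probability of $a$ stays above $c\pi_n(a)$. By (1) and Lemma 2, each round $l$ in the stretch gains at least $c\pi_n(a)\|\Delta_l\|$. The total gain is at most $L_n$. With Lemma 1, this gives
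$$\pi_n(a)\le CL_n\le Ce^{-S_n/\lambda}.\tag{15}$$

**Step 3: It cannot have become that rare.** Let $G$ be the component containing agent $i$. By (15), it has infinite length. By (14) and (15), $v=v^G$ is nonzero on the actions at $(i,s)$. These entries sum to zero, so their minimum $v_b$ is negative. Choose $b=a$ if $a$ attains the minimum.

For large $n$, choose $n'<n$ with $1\le S^G_n-S^G_{n'}\le2$. Then $n'\to\infty$. By (13), the logit of $b$ falls by at least $|v_b|/2$ between $n'$ and $n$.

In each round $l$ where agent $i$ moves, $\Delta_l=\Delta_l^G$. By (9), the sum of $L_l$ over these rounds in $[n',n)$ is bounded. Rounds have boundedly many steps. Hence, in one such round $l$, agent $i$ takes a step from a parameter $\tilde\theta$ with
$$\partial\Phi(\tilde\theta)/\partial\theta^i_{s,b}\le-cL_l .$$
At $\tilde\theta$, action $b$ has negative advantage and probability at least $cL_l$. Agent $i$'s logits move only $O(1)$ between $\tilde\theta$ and $\theta_n$, so
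$$\pi_n(b)\ge cL_l\ge cL_n.\tag{16}$$

If $b\ne a$, then $v_a>v_b$, and (14) gives $\pi_n(a)/\pi_n(b)\to\infty$. This contradicts (15) and (16).

If $b=a$, then (15) and (16) give $L_l\le CL_n$. By Lemma 1, $S_n-S_l$ is bounded. By (∗), the advantage of $a$ at $\tilde\theta$ is then at least $2\epsilon-o(1)$, whereas it is negative. ∎

### A.5 Proof of Theorem 2

Choose two rounds whose count vectors $\kappa^+,\kappa^-$ are not proportional, and put $k_i=\kappa_i^++\kappa^-_i$. After relabeling the agents,
$$\kappa^\pm_1/k_1-\kappa^\pm_2/k_2=\pm\varrho\qquad\text{for some }\varrho>0 .$$
The remaining agents will have no effect on the game.

**A linear model.** For $h=1,2$, consider the system
$$\dot z_h=hv_h,\qquad \dot v_h=z_h+U,\tag{17}$$
with time $r$ and a scalar control $U$. Write it as $\dot X=MX+BU$, where $X=(z_1,v_1,z_2,v_2)$. The control $U^*=-\cos r-\cos2r$ has a periodic solution $X^*$ with
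$$z_1^*=\tfrac12\cos r+\tfrac15\cos2r,\qquad z_2^*=\tfrac23\cos r+\tfrac13\cos2r .$$

The inequalities $z_1^*\le0\le z_2^*$ never hold together. They would imply $\cos r=10z_1^*-6z_2^*\le0$, and then $3z_2^*=2\cos r\,(1+\cos r)-1<0$. By compactness, there is $c_0>0$ such that
$$\min_h\,(-1)^hz_h^*(r)\le-4c_0\qquad\text{for all } r.\tag{18}$$

The vectors $B,MB,M^2B,M^3B$ are $(0,1,0,1)$, $(1,0,2,0)$, $(0,1,0,2)$ and $(1,0,4,0)$. They are linearly independent. By pole assignment (Wonham, 1967), this implies that some row vector $F$ makes all eigenvalues of $M+BF$ have negative real part. Put
$$X^\circ(r)=X^*(r)-e^{(M+BF)r}X^*(0).$$
This solves (17) with $U=U^*+F(X^\circ-X^*)$. It starts at zero, is bounded, approaches $X^*$ exponentially, and has a bounded antiderivative.

**The game.** Fix a small $\alpha>0$ and an integer $D\ge\alpha^{-6}$. Both agents have actions $\{0,1\}$, and $\gamma=1/2$.

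- The initial state is uniform on two hubs $h=1,2$.
- Hub $h$ has two sets of leaves, $\Lambda_h^1$ and $\Lambda_h^2$, with $|\Lambda^i_h|=hDk_i$.
- From hub $h$, the next state is a uniform leaf of $\Lambda^1_h$ with probability $1/4+a^1/2$. Otherwise it is a uniform leaf of $\Lambda^2_h$.
- All leaves lead to a cost-free absorbing state.
- The cost at a leaf of $\Lambda^i_h$ is $8hD$ if agent $i$ plays 1, and zero otherwise.
- The cost at hub $h$ is $\frac2{k_2}\big(2c_0\alpha+(-1)^h(a^1-\frac12)\big)$ if agent 2 plays 1, and zero otherwise.

The common reward is a large constant minus the cost. Assumption 1 holds.

At hub $h$, let agents 1 and 2 play action 1 with probabilities $\frac12+z_h$ and $y_h$. At a leaf $l\in\Lambda_h^i$, let agent $i$ play action 1 with probability $x_l$. Up to an additive constant,
$$\Phi=-\sum_{h=1}^2\Bigg[\frac{1+z_h}{k_1}\sum_{l\in\Lambda_h^1}x_l+\frac{1-z_h}{k_2}\sum_{l\in\Lambda_h^2}x_l+\frac{2c_0\alpha+(-1)^hz_h}{k_2}\,y_h\Bigg].\tag{19}$$

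Below, constants in $O(\cdot)$ and $\asymp$ depend only on the menu. The symbol $o(1)$ denotes a quantity that tends to zero as $\eta,|\theta_0|\to0$, for fixed $\alpha,D$ and uniformly in time. We choose $\eta_0,\iota_0$ last, so that every $o(1)$ term is at most $\alpha^2$. Increments over one round are denoted by $\Delta$.

**Coordinates.** For a binary choice with probability $x=1/(1+e^\zeta)$, put $q(x)=\zeta+\sinh\zeta$. A gradient step changes $\zeta$ by $-2\eta x(1-x)\,\partial\Phi/\partial x$. We have $dq/d\zeta=1/(2x(1-x))$ and $|d^2q/d\zeta^2|\le dq/d\zeta$. Hence
$$\text{a step changes } q(x)\text{ by }-\eta\,\frac{\partial\Phi}{\partial x}\,(1+o(1)).\tag{20}$$
Let $\psi(q)=-dx/dq=2x^2(1-x)^2$. For $q\ge-1$, direct calculation gives
$$x\le\tfrac23,\qquad x\asymp\frac1{2+q},\qquad \psi\asymp\frac1{(2+q)^2},\qquad |(\log\psi)'|=O\Big(\frac1{2+q}\Big).\tag{21}$$

Let $\tau$ be $\eta/k_1$ times the number of steps agent 1 has taken. Let $\tilde\tau$ be $\eta/k_2$ times the number agent 2 has taken. Define
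$$\Omega(\tau)=\tfrac12\sqrt{k_1D\psi(\tau)}\asymp\frac{\sqrt D}{1+\tau},\qquad r(\tau)=\int_0^\tau\Omega(t)\,dt .$$

**The schedule.** Fix a representative leaf in each $\Lambda^i_h$, and call its $q$-value $q_{h,i}$. At the start of round $n$, with $r_n=r(\tau_n)$, compute
$$e_n=\tau_n-\tilde\tau_n-2\sum_{m<n}U_m\Delta\tau_m,$$
$$P_h=q_{h,1}-q_{h,2}-(1-z_h)e_n,\qquad v_h=\tfrac12\Omega(\tau_n)P_h,$$
$$X_n=(z_1,v_1,z_2,v_2),\qquad U_n=\alpha U^*(r_n)+F\big(X_n-\alpha X^*(r_n)\big).$$
Play the round with counts $\kappa^-$ if $e_n>0$, and the round with counts $\kappa^+$ otherwise.

We prove by induction that
$$|X_n-\alpha X^\circ(r_n)|\le\alpha^{3/2}.\tag{22}$$
Initially $X_0=o(1)$. Assume (22) through round $n$. In all these rounds, $X$ and $U$ are $O(\alpha)$. Within a round, all logits and $q$-values change by $o(1)$.

**Step 1: Clocks and leaves.** For small $\alpha$, the increment $\Delta e=\pm\varrho\eta-2U\Delta\tau$ has the sign of the chosen round. The selection rule therefore keeps $e=O(\eta)$. In particular, $\tilde\tau=(1+O(\alpha))\tau+o(1)$.

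By (19) and (20),
$$\Delta q(x_l)=\begin{cases}(1+z_h+o(1))\Delta\tau,& l\in\Lambda^1_h,\\ (1-z_h+o(1))\Delta\tilde\tau,& l\in\Lambda^2_h.\end{cases}\tag{23}$$
Thus every leaf has $q=(1+O(\alpha))\tau+o(1)$. Two leaves of the same set have $q$-values within $o(1)(1+\tau)$ of each other.

By (21), $\psi=(1+O(\alpha))\psi(\tau)$ between any two leaf values. Let $\bar x_{h,i}$ be the mean of $x_l$ over $\Lambda^i_h$. Applying the mean value theorem to pairs of leaves gives, throughout the round,
$$\bar x_{h,2}-\bar x_{h,1}=\psi(\tau)\big[(1+O(\alpha))P_h+o(1)(1+\tau)\big].\tag{24}$$

**Step 2: Agent 2 suppresses both hub actions.** By (20),
$$\Delta q(y_h)=\big(2c_0\alpha+(-1)^hz_h+o(1)\big)\Delta\tilde\tau,\qquad \Delta\tilde\tau=(1-2U)\Delta\tau-\Delta e .$$
Sum over the rounds. By summation by parts, the terms involving $\Delta e$ contribute $o(1)(1+\tau)$, because $e=O(\eta)$ and $|\Delta z_h|/\Delta\tau$ is bounded for fixed $D$. By (22),
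$$q(y_h)=2c_0\alpha\tau+(-1)^h\alpha\int_0^\tau z_h^\circ(r(t))\,dt+O(\alpha^{3/2})(1+\tau).$$

The function $z^\circ_h$ has a bounded antiderivative in $r$, and $|(1/\Omega)'|=O(D^{-1/2})$. Integration by parts bounds the integral by $O((1+\tau)/\sqrt D)$. For small $\alpha$, we conclude that throughout the round
$$q(y_h)\ge c_0\alpha\tau-1,\qquad y_h\le\tfrac23,\qquad y_h=O\Big(\frac1{\alpha(1+\tau)}\Big)=O(\alpha^2)\,\Omega.\tag{25}$$

**Step 3: The dynamics follow the linear model.** From (19), (24) and (25),
$$\frac{k_1}8\frac{\partial\Phi}{\partial z_h}=\frac{k_1hD}8(\bar x_{h,2}-\bar x_{h,1})+O(y_h)=\Omega\,\big(hv_h+O(\alpha^2)\big).\tag{26}$$
A step by agent 1 changes $z_h$ by $\frac\eta8(1+O(\alpha))\,\partial\Phi/\partial z_h$. The round contains $k_1\Delta\tau/\eta$ such steps, and $\Delta r=(1+o(1))\Omega\Delta\tau$. Hence
$$\Delta z_h=\big(hv_h+O(\alpha^2)\big)\Delta r .$$

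By (23),
$$\Delta(q_{h,1}-q_{h,2})=2z_h\Delta\tau+(1-z_h)(2U\Delta\tau+\Delta e)+o(1)\Delta\tau .$$
The correction in the definition of $P_h$ cancels the term $(1-z_h)\Delta e$, leaving $e_{n+1}\Delta z_h=o(1)\Delta\tau$. Thus $\Delta P_h=2(z_h+U+O(\alpha^2))\Delta\tau$. Since $\Delta\Omega/\Omega=O(D^{-1/2})\Delta r$,
$$\Delta v_h=\big(z_h+U+O(\alpha^2)\big)\Delta r .$$

The error $R_m=X_m-\alpha X^\circ(r_m)$ therefore satisfies, for all $m\le n$,
$$R_{m+1}=\big(I+\Delta r_m(M+BF)\big)R_m+O(\alpha^2)\Delta r_m .$$
A quadratic Lyapunov function for $M+BF$ defines a norm in which this matrix has norm at most $1-c\Delta r_m$, for an absolute $c>0$ and small $\Delta r_m$. Since $R_0=o(1)$, it follows that $|R_{n+1}|=O(\alpha^2)$, uniformly in $n$. For small $\alpha$ this proves (22) at $n+1$ and completes the induction.

**Step 4: The Nash gap.** Choose $\bar r$ so that $|X^\circ(r)-X^*(r)|\le c_0/2$ for $r\ge\bar r$.

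Suppose $r_n\ge\bar r$. By (18) and (22), some hub has $2c_0\alpha+(-1)^hz_h\le-c_0\alpha$ throughout round $n$. By (19) and (25), agent 2 gains at least $c_0\alpha/(3k_2)$ by setting $y_h=1$.

Suppose $r_n<\bar r$. Then $\tau_n\le1$, because $D$ is large. By Step 1, all leaf probabilities are bounded below by a positive constant. Agent 1 gains a positive constant by setting one of its leaf probabilities to zero.

The smaller of these two bounds is the required $\epsilon$. ∎

### A.6 Proof of Theorem 3

Apply A.5 to the two-agent menu $\{1^{2K}2^K,\ 1^K2^{2K}\}$, where exponents denote repetition. Its schedules consist of blocks of $K$ steps, and $k_1=k_2=3K$. Any further agents have no effect on the game and have zero gain.

A binary choice with probability $x$ contributes $2x^2(1-x)^2(\partial\Phi/\partial x)^2$ to its owner's squared gradient norm. Each agent owns $9DK$ leaves. By Step 1 of A.5, each leaf contributes $(1+O(\alpha))\psi(\tau)/(3K)^2$.

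By (26), the hubs contribute $O(\alpha^2D\psi(\tau))$ for agent 1. By (25), they contribute $O(\psi(\tau))$ for agent 2. Hence, at every iteration,
$$|\nabla_{\theta^i}\Phi|^2=(1+O(\alpha))\,\frac{D\psi(\tau)}K\qquad\text{for } i=1,2 .$$

By smoothness, agent $i$'s gain from $K$ steps is $(1+o(1))K\eta|\nabla_{\theta^i}\Phi|^2$. The ratio of the two gains is therefore $1+O(\alpha)$. Choose $\alpha$ small enough in terms of $K$ and $\delta$. Then both agents are always eligible under $\delta$-maximum gain, so the schedule of A.5 obeys that rule. ∎
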